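\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Massive Identification: A Short Proof of Sufficiency and a Corrected Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the massive identification problem, in which $A_n$ known discrete distributions each generate $n$ i.i.d.\ samples and a receiver must match all the shuffled sequences to their sources. Shahi, Tuninetti and Devroye stated that the probability of error vanishes if and only if $S_n:=\sum_{i<j}e^{-2nB(P_i,P_j)}\to0$, where $B$ is the Bhattacharyya distance. Sufficiency is proved here in a few lines. Necessity is shown to be false as stated, even on a binary alphabet. A short Cauchy--Schwarz argument proves that it becomes true when the constant $2$ is replaced by any larger constant. When $A_n$ grows at most exponentially, the probability of error decays exponentially if and only if $S_n$ does, and identifiability forces $S_n=o(\sqrt n)$, a rate that cannot be improved over countable alphabets.
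\end{abstract}

\section{Introduction}
An access point that serves a very large number of devices has to determine who sent each signal it receives. If the devices induce different statistics at the receiver, it can try to do so without pilots or headers. Shahi, Tuninetti and Devroye~\cite{sasmac,massive} formalized this task as the \emph{massive identification problem}: $A_n$ sequences of length $n$ are to be matched to $A_n$ distributions, and a single mismatch counts as an error. Their main identification result, Theorem~1 of both papers, states that the probability of error vanishes if and only if
\begin{align}
S_n:=\sum_{1\le i<j\le A_n}e^{-2nB(P_i,P_j)}\longrightarrow0.\label{eq:criterion}
\end{align}

Our goal is a simple proof of this criterion. We prove the ``if'' part in full. The ``only if'' part cannot be proved as written, because it has counterexamples. We prove it with $n$ in~\eqref{eq:criterion} replaced by $(1+\epsilon)n$, for every $\epsilon>0$.

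\subsection{Past work}
Identification with a fixed number of sources was studied in~\cite{ahlswede,unnikrishnan}. For a growing number of arbitrary sources, the only argument for~\eqref{eq:criterion} that we know of is the one in~\cite{sasmac,massive}; our comments refer to the arXiv versions. Its upper bound reduces an error to a cycle in a weighted complete graph. It then controls the average gain of a cycle by a lemma whose proof distributes the monomials of a multinomial expansion among the cycles, with separate treatments of even and odd lengths. Its lower bound combines that lemma with the method of types and the Chung--Erd\H{o}s inequality~\cite{chung}, applied to transpositions. We keep two ideas from this work: the reduction to one cycle, and a second moment over transpositions in which overlapping pairs produce triangles.

The closest techniques elsewhere are those of Cullina, Mittal and Kiyavash~\cite{cullina}, who align two databases with i.i.d.\ pairs of entries. They compare long cycles with transpositions by the standard eigenvalue inequality that we use in~\eqref{eq:trace}. Their matrix is indexed by the alphabet, whereas ours is indexed by the sources. Their converse is a second moment argument based on Cram\'er's theorem. Related analyses of cycles and transpositions appear for bee identification~\cite{tandon,tamir} and for planted matchings~\cite{kunisky,wang}.

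We also borrow three standard devices. These are slicing a likelihood ratio into levels, as in information-spectrum methods~\cite{han}; viewing a decoder as a binary test, as in~\cite{ppv}; and, in the Appendix, applying Chebyshev's inequality under a tilted distribution~\cite{sgb}.

\subsection{Contribution}
For known distributions on finite or countable alphabets, we obtain the following.
\begin{itemize}
\item We show that the probability of error is at most $4S_n$, which proves that~\eqref{eq:criterion} is sufficient. One line of linear algebra replaces the graph lemma of~\cite{sasmac} and the counting of cycles.
\item We prove a lower bound that holds at every blocklength and gives the corrected converse, with no restriction on $A_n$. The transpositions are weighted so that their probabilities never have to be estimated. No types or large deviation theorems are needed.
\item We give two counterexamples to the necessity of~\eqref{eq:criterion}. One has exponentially many distributions on a countable alphabet, and the other has a binary alphabet.
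\item When $\log A_n=O(n)$, we show that identifiability implies $S_n=o(\sqrt n)$. The first counterexample shows that this is optimal.
\end{itemize}

\subsection{Paper organization}
Section~\ref{sec:id} contains the model, the corrected theorem, its proof and the counterexamples. Section~\ref{sec:conclusion} discusses the outcome. The Appendix verifies the binary counterexample and proves the $o(\sqrt n)$ refinement; neither is used in the proof of Theorem~\ref{thm:main}.

\subsection{Notation}
Logarithms are natural unless a base is shown. We write $[A]:=\{1,\dots,A\}$, and $a_n\doteq e^{nb}$ when $\frac1n\log a_n\to b$. The letter $c$ denotes a positive absolute constant whose value may change between occurrences. The Bhattacharyya distance is
\[
B(P,Q):=-\log\sum_{x}\sqrt{P(x)Q(x)}\in[0,\infty].
\]
This is the definition in~\cite{massive}. It is also the one used in the calculations of~\cite{sasmac}, although the definition printed there omits the $-\log$.

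\section{Massive Identification Problem}\label{sec:id}

\subsection{Problem Formulation}
Let $P_1,\dots,P_A$, with $A\ge2$, be distributions on a finite or countable alphabet $\mathcal X$, and let $p_i:=P_i^n$ be the product distribution on words $x\in\mathcal X^n$. A permutation $\Sigma$ of $[A]$ is drawn uniformly. Given $\Sigma=\sigma$, the receiver observes independent words $X_i\sim p_{\sigma_i}$, $i\in[A]$, and outputs an estimate $\hat\Sigma$. We write $\E_\sigma$ for expectation given $\Sigma=\sigma$. Moments without a subscript are taken under the identity permutation $\id$.

Let $P_e$ be the smallest possible value of $\PP[\hat\Sigma\ne\Sigma]$. It is attained by the Maximum Likelihood (ML) decoder with uniform tie-breaking, which we use throughout. This decoder treats all positions alike. Hence its probability of error equals $P_e$ under every $\sigma$, and $\hat\Sigma$ is uniformly distributed.

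In asymptotic statements, $A=A_n$, the alphabet and the distributions may all depend on $n$. The sequence of families is \emph{identifiable} if $P_e=P_e^{(n)}\to0$.

\subsection{Special Notation}
Let $W$ be the symmetric $A\times A$ matrix with zero diagonal and entries
\[
w_{ij}:=\sum_{x\in\mathcal X^n}\sqrt{p_i(x)p_j(x)}=e^{-nB(P_i,P_j)},\qquad i\ne j,
\]
and let $S=S_n=\sum_{i<j}w_{ij}^2$. The eigenvalues $\lambda_k$ of $W$ are real and satisfy $\sum_k\lambda_k^2=2S$. Therefore
\begin{align}
\tr W^r\le\max_k|\lambda_k|^{r-2}\sum_k\lambda_k^2\le(2S)^{r/2},\qquad r\ge2.\label{eq:trace}
\end{align}

\subsection{Condition for Identifiability}
\begin{theorem}\label{thm:main}
For every $n\ge1$ and every family of $A\ge2$ discrete distributions,
\begin{align}
P_e\le4S.\label{eq:upper}
\end{align}
If $S>0$ and $L:=2\lceil\log_2(8A^2/S)\rceil$, then also
\begin{align}
(1-P_e)^2\,S\le24\,P_e\,\bigl(L+2\sqrt S\bigr).\label{eq:lower}
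\end{align}
Consequently, the following hold for every sequence of such families.
\begin{itemize}
\item[(a)] If $S_n\to0$, then the sequence is identifiable.
\item[(b)] If the sequence is identifiable, then $S_n=o(\log A_n)$ and
\begin{align}
\sum_{1\le i<j\le A_n}e^{-2(1+\epsilon)nB(P_i,P_j)}\longrightarrow0\qquad\text{for every fixed }\epsilon>0.\label{eq:converse}
\end{align}
\item[(c)] Suppose that $\log A_n=O(n)$. Then $P_e^{(n)}$ decays exponentially in $n$ if and only if $S_n$ does. If $S_n\doteq e^{-nE}$ for a real number $E$, then $P_e^{(n)}\doteq e^{-nE}$ when $E>0$, and $P_e^{(n)}\to1$ when $E<0$.
\end{itemize}
\end{theorem}

The next three subsections prove the theorem. Section~\ref{sec:examples} shows that $\epsilon=0$ is not allowed in~\eqref{eq:converse}.

\subsection{Upper bound on the probability of error}
Assume $S\le1/4$, since~\eqref{eq:upper} is trivial otherwise, and condition on $\Sigma=\id$. An error requires $\prod_ip_{\sigma_i}(X_i)/p_i(X_i)\ge1$ for some $\sigma\ne\id$. This product factors over the cycles of $\sigma$. So some cycle $(i_1,\dots,i_r)$, with $r\ge2$ and $i_{r+1}:=i_1$, satisfies
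\[
\prod_{k=1}^r\sqrt{\frac{p_{i_{k+1}}(X_{i_k})}{p_{i_k}(X_{i_k})}}\ge1.
\]
For a given cycle, independence and Markov's inequality bound the probability of this event by $w_{i_1i_2}w_{i_2i_3}\cdots w_{i_ri_1}$. Each cycle accounts for $r$ terms in the expansion of $\tr W^r$, one for each starting point, and all terms are nonnegative. The union bound and~\eqref{eq:trace} give
\[
P_e\le\sum_{r\ge2}\frac{\tr W^r}{r}\le\frac12\sum_{r\ge2}(2S)^{r/2}=\frac{S}{1-\sqrt{2S}}\le4S.
\]
This proves~\eqref{eq:upper} and part~(a).

\subsection{Lower bound on the probability of error}\label{sec:lower}
Two words with nearly the same likelihood ratio $p_j/p_i$ can be exchanged at little cost in likelihood. We form a weighted count $Y$ of such coincidences, bound its mean and variance, and then compare it with the decoder.

For each pair $i<j$, call the nonempty sets among
\[
\{x\in\mathcal X^n:\ 2^tp_i(x)\le p_j(x)<2^{t+1}p_i(x)\},\qquad t\in\mathbb Z,\quad-L/2\le t<L/2,
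\]
the \emph{cells} of the pair. There are at most $L$ of them, and
\begin{align}
p_i(x)p_j(y)\le2\,p_j(x)p_i(y)\qquad\text{whenever $x,y$ lie in the same cell.}\label{eq:cell}
\end{align}
This property is symmetric in $i$ and $j$. Define $Y:=\sum_{i<j}Y_{ij}$, where
\[
Y_{ij}=Y_{ji}:=w_{ij}\sum_{C}\frac{\mathbf 1\{X_i\in C,\ X_j\in C\}}{\sqrt{p_i(C)p_j(C)}}
\]
and $C$ runs over the cells of the pair.

\textbf{Mean.}
A word outside all cells of the pair has $\sqrt{p_i(x)p_j(x)}\le2^{-L/4}(p_i(x)+p_j(x))$. Such words contribute at most $\delta:=2^{1-L/4}\le\sqrt{S/(2A^2)}$ to $w_{ij}$. By Cauchy--Schwarz within each cell,
\[
\E Y_{ij}=w_{ij}\sum_C\sqrt{p_i(C)p_j(C)}\ge w_{ij}\sum_C\sum_{x\in C}\sqrt{p_i(x)p_j(x)}\ge w_{ij}(w_{ij}-\delta).
\]
Since $\sum_{i<j}w_{ij}\le\sqrt{A^2S/2}$, we obtain
\begin{align}
\E Y\ge S/2.\label{eq:mean}
\end{align}

\textbf{Variance.}
Each cell contributes exactly $w_{ij}^2$ to $\E Y_{ij}^2$, so $\sum_{i<j}\E Y_{ij}^2\le LS$. If $x$ lies in a cell $C$, then summing~\eqref{eq:cell} over $y\in C$ gives
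\[
\E[Y_{ij}\mid X_i=x]=w_{ij}\sqrt{\frac{p_j(C)}{p_i(C)}}\le w_{ij}\sqrt{\frac{2p_j(x)}{p_i(x)}}.
\]
For other $x$ the conditional mean is zero. For distinct $i,j,k$, the variables $Y_{ij}$ and $Y_{ik}$ are independent given $X_i$, and hence
\[
\E[Y_{ij}Y_{ik}]\le2w_{ij}w_{ik}\sum_x\sqrt{p_j(x)p_k(x)}=2w_{ij}w_{jk}w_{ki}.
\]
Disjoint pairs give independent variables. By~\eqref{eq:trace},
\begin{align}
\var\,Y\le LS+2\tr W^3\le LS+6S^{3/2}.\label{eq:var}
\end{align}

\textbf{Comparison with the decoder.}
Let $\phi\in[0,1]$ be the probability that the decoder outputs $\id$, as a function of the observed words. Then $\E\phi=1-P_e$ and $\var\,\phi\le\E(1-\phi)^2\le P_e$. Since $\hat\Sigma$ is uniform, $\sum_\sigma\E_\sigma\phi=1$, and so $\sum_{\sigma\ne\id}\E_\sigma\phi=P_e$.

On the event $Y_{ij}>0$, inequality~\eqref{eq:cell} says that the observation is at most twice as likely under $\id$ as under the transposition $(i\,j)$. Thus
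\[
\sum_{i<j}\E\bigl[\phi^2\,\mathbf 1\{Y_{ij}>0\}\bigr]\le2\sum_{i<j}\E_{(i\,j)}\phi\le2P_e.
\]
Cauchy--Schwarz, applied jointly over pairs and observations, gives $\E[\phi Y]\le\sqrt{2P_e\,LS}$. With~\eqref{eq:mean} and~\eqref{eq:var} we conclude that
\[
(1-P_e)\frac S2\le\E\phi\;\E Y=\E[\phi Y]-\cov(\phi,Y)\le\sqrt{2P_eLS}+\sqrt{P_e\bigl(LS+6S^{3/2}\bigr)}.
\]
Squaring and using $(a+b)^2\le2a^2+2b^2$ proves~\eqref{eq:lower}.

\subsection{Passing to the limit}
Suppose that $P_e\le1/2$ and $S>0$. By~\eqref{eq:lower}, $S\le96P_eL+192P_e\sqrt S$. One of the two terms on the right is at least $S/2$, and in either case
\begin{align}
S\le c\,P_eL.\label{eq:linear}
\end{align}
Since $A^2/S>2$, we have $L\le c\log(A^2/S)$. So either $S\le P_e$ or $S\le cP_e\log(A^2/P_e)$. As $P_e\log(1/P_e)\le\sqrt{P_e}$, both alternatives give
\begin{align}
S\le c\sqrt{P_e}\,\log A\qquad\text{whenever }P_e\le1/2,\label{eq:logA}
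\end{align}
which is also true when $S=0$. This proves the first assertion of~(b).

Passing to a subfamily cannot increase $P_e$, because a decoder for the subfamily can generate the missing words itself, shuffle all $A$ words, and run the full decoder. Arrange the weights $w_{ij}$, $i<j$, as $w_{(1)}\ge w_{(2)}\ge\cdots$. The first $m$ pairs involve at most $2m$ distributions. Applying~\eqref{eq:logA} to that subfamily gives $m\,w_{(m)}^2\le c\sqrt{P_e}\log(2m)$, and therefore
\[
\sum_{i<j}w_{ij}^{2(1+\epsilon)}\le\bigl(c\sqrt{P_e}\bigr)^{1+\epsilon}\sum_{m\ge1}\Bigl(\frac{\log(2m)}{m}\Bigr)^{1+\epsilon}.
\]
The series converges, which proves~\eqref{eq:converse}.

The equivalence in~(c) follows from~\eqref{eq:upper} and~\eqref{eq:logA}. If moreover $S_n\doteq e^{-nE}$, then $L=O(n)$. For $E>0$, \eqref{eq:upper} and~\eqref{eq:linear} give $S_n/O(n)\le P_e^{(n)}\le4S_n$. For $E<0$, \eqref{eq:lower} gives $(1-P_e^{(n)})^2\le24(L+2\sqrt{S_n})/S_n\to0$. This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

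\subsection{Counterexamples to the original converse}\label{sec:examples}
In both examples, $P_1,P_2,\dots$ is one fixed sequence of distinct distributions, and the family at blocklength $n$ consists of its first $A_n$ members.

\begin{example}\label{ex:pairs}
Let $\mathcal X=\mathbb N$. On the letters $(2k-1,2k)$, let $P_{2k-1}$ have masses $(\frac45,\frac15)$ and let $P_{2k}$ have masses $(\frac15,\frac45)$. Take $A_n=2m_n$. Different pairs have disjoint supports, so $S_n=m_n(16/25)^n$, and errors can occur only within a pair. The ML decoder can exchange the words of a pair only if at least $n$ of their $2n$ letters take the less likely value. Using $\binom{2n}{n}\le4^n/\sqrt{\pi n}$, we get
\[
P_e^{(n)}\le m_n\sum_{l=n}^{2n}\binom{2n}{l}\Bigl(\frac15\Bigr)^l\Bigl(\frac45\Bigr)^{2n-l}\le\frac43\,m_n\binom{2n}{n}\Bigl(\frac4{25}\Bigr)^n\le\frac{S_n}{\sqrt n}.
\]
Given any sequence $1\le s_n=o(\sqrt n)$, choose $m_n=\lceil s_n(25/16)^n\rceil$. The families are then identifiable and $\log A_n=O(n)$, although $S_n\ge s_n$. In particular, $S_n$ can tend to infinity.
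\end{example}

An unbounded alphabet is unavoidable when $A_n$ is exponential: if $A>(n+1)^{|\mathcal X|}$, then two of the words have the same type, and $P_e\ge1/2$. However, fixing the alphabet does not restore the necessity of~\eqref{eq:criterion}.

\begin{example}\label{ex:binary}
Let $\mathcal X=\{0,1\}$ and $\delta_m:=2^{-m}\pi/6$. Choose $\theta_1,\theta_2,\dots$ so that, for each $m\ge1$, the first $2^m+1$ of them form the grid of spacing $\delta_m$ in $[\pi/6,\pi/3]$. Let $P_k=\mathrm{Ber}(\sin^2\theta_k)$. Let $n_m$ be the least $n$ with $2^m\cos^{2n}\delta_m\le1$, and put $A_n=2^m+1$ for $n_m\le n<n_{m+1}$. Then $P_e^{(n)}\to0$ but $\limsup_nS_n\ge1$, as shown in the Appendix.
\end{example}

\begin{remark}
The converse in~\cite{sasmac,massive} evaluates the probability of a transposition error as $e^{-2nB(P_i,P_j)}$ to first order in the exponent, and then uses this value as if it were exact. The examples exploit the neglected prefactor. The diagonal terms of the Chung--Erd\H{o}s denominator are also omitted there. The resulting lower bound $\sqrt S/(8+\sqrt S)$ is incompatible with~\eqref{eq:upper} for small $S>0$.
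\end{remark}

The next result shows that Example~\ref{ex:pairs} is extremal. Its proof, in the Appendix, changes only the choice of cells.

\begin{theorem}\label{thm:sharp}
If a sequence of families of discrete distributions is identifiable and $\log A_n=O(n)$, then $S_n=o(\sqrt n)$.
\end{theorem}

\section{Discussion and Conclusion}\label{sec:conclusion}
A single trace inequality controls both the long cycles in the upper bound and the triangles in the lower bound. Condition~\eqref{eq:criterion} is sufficient for identifiability, and it is necessary up to a factor $1+\epsilon$ in the blocklength. For bounded $A_n$ it is necessary as originally stated, by Theorem~\ref{thm:main}(b). The channel coding theorems of~\cite{sasmac} invoke only the sufficiency half of the criterion, and we have not examined them here.

No other threshold on $S_n$ can give an exact criterion over general discrete alphabets. Indeed, two distributions with $nB(P_1,P_2)\to0$ have $S_n\to1$ and are not identifiable, by Theorem~\ref{thm:main}(b). Example~\ref{ex:pairs} with $s_n=1$ also has $S_n\to1$, and it is identifiable. An exact characterization must therefore use more information than this sum.

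\appendix
\subsection{Proof of the claims in Example~\ref{ex:binary}}
Here $e^{-B(P_k,P_l)}=\cos(\theta_k-\theta_l)$, and $n_m\delta_m^2/m\to\log2$. The grid has $2^m$ neighboring pairs, so the minimality of $n_m$ gives
\[
S_{n_m}\ge2^m\cos^{2n_m}\delta_m>\cos^2\delta_m\longrightarrow1.
\]

Now let $n_m\le n<n_{m+1}$, and decode by sorting the words by their number of ones. This can fail only if, for some grid neighbors $\theta<\theta'$, the corresponding counts satisfy $N\ge N'$. The binomial formula gives
\[
\PP[N=k,\ N'=l]=\cos^{2n}\delta_m\;g(k)\,g(l)\,e^{-\gamma(k-l)},
\]
where $\gamma:=\log\tan\theta'-\log\tan\theta\ge2\delta_m$, and $g$ is the $\mathrm{Bin}(n,q)$ mass function with $q/(1-q)=\tan\theta\tan\theta'$. Since $q\in[1/4,3/4]$, Stirling's formula gives $\max_kg(k)\le c/\sqrt n$. Summing over $k\ge l$ and over the neighboring pairs,
\[
P_e^{(n)}\le2^m\cos^{2n}\delta_m\cdot\frac{c}{\sqrt n\,(1-e^{-2\delta_m})}\le\frac{c}{\delta_m\sqrt{n_m}}=O(m^{-1/2})\longrightarrow0.
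\]

\subsection{Proof of Theorem~\ref{thm:sharp}}
Once~\eqref{eq:mean} is known, Section~\ref{sec:lower} uses only that each pair has at most $L$ disjoint cells satisfying~\eqref{eq:cell}. For $S>0$, we show that a suitable range of $t$ for each pair achieves~\eqref{eq:mean} with
\[
L=12D+2,\qquad D:=\sqrt{H+H^2/n},\qquad H:=\log(2A^2/S).
\]

Give no cells to the pairs with $w_{ij}^2<S/(2A^2)$. Together they contribute at most $S/4$ to $S$. For any other pair, $B:=B(P_i,P_j)$ satisfies $2nB\le H$. Draw a letter from the tilted distribution $\tilde P:=e^{B}\sqrt{P_iP_j}$, let $U$ be the value of $\frac12\log(P_j/P_i)$ at that letter, and put $v:=(\E_{\tilde P}U^2)^{1/2}$. We have $\E_{\tilde P}e^{\pm U}\le e^B$, so $v$ is finite. Since $s\mapsto\cosh\sqrt s$ is convex,
\[
\cosh v\le\E_{\tilde P}\cosh U\le e^B.
\]
Also $\log\cosh v\ge\sqrt{1+v^2}-1$, because both sides vanish at $0$ and their derivatives satisfy $\tanh v\ge v/\sqrt{1+v^2}$. Hence $v^2\le2B+B^2$, and so $nv^2\le D^2$.

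Under $\tilde P^n=\sqrt{p_ip_j}/w_{ij}$, the variable $\log_2(p_j/p_i)$ is $2/\log2$ times a sum of $n$ independent copies of $U$. Its standard deviation is therefore at most $3D$. By Chebyshev's inequality, it lies in an interval of length $12D$ with probability at least $3/4$. Use the cells whose range $[t,t+1)$ meets this interval. There are at most $L$ of them, and
\[
\E Y_{ij}\ge w_{ij}\sum_C\sum_{x\in C}\sqrt{p_i(x)p_j(x)}\ge\tfrac34w_{ij}^2.
\]
It follows that $\E Y\ge\frac34\cdot\frac34S\ge S/2$.

Thus~\eqref{eq:lower} holds with the new $L$, and so does~\eqref{eq:linear} when $P_e\le1/2$. If $\log A_n=O(n)$, then $H=O(n)$ and $L=O(\sqrt n)$ at those blocklengths where $S_n\ge1$. For an identifiable sequence and all large $n$, we conclude that $S_n\le\max\{1,\,P_e^{(n)}\cdot O(\sqrt n)\}=o(\sqrt n)$.\hfill$\square$

\end{document}
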